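# How Much Imbalance Does Multi Instance Learning Need? A Sharp Threshold for Correlated Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba et al. argued that unbalanced data makes the Single Instance (SI) method tolerant to dependence inside bags. We determine how far this effect goes. Consider bags of $M$ objects, which are arbitrary functions of jointly Gaussian vectors with pairwise correlation at most $\rho$, and suppose there are $B$ negative bags per positive bag. We show that there is a sharp threshold at $B=M^{\rho/(1-\rho)}$. Above it, SI recovers every concept, even when a vanishing fraction of the labels is wrong. Below it, we construct an example in which such label errors prevent every algorithm from reaching constant precision and recall, even with unlimited data. We also find the critical decision threshold of SI and the exact exponent of its worst-case precision. If only pairs of objects are required to be Gaussian, the exponent of the threshold doubles.

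## 1 Introduction

In Multi Instance Learning (MIL), one wants to classify objects but observes labels only for *bags* of objects. A bag is labeled positive when it contains a positive object. A typical bag consists of the patches of an image, and its label records whether a word occurs in the caption.

The SI method copies the label of each bag to its objects and trains an ordinary classifier. Kozdoba et al. [1] computed the large-sample optimizer of this objective. With $B$ negative bags per positive bag, the optimizer thresholded at $1/2$ classifies a negative object correctly unless that object is about $B$ times more frequent in positive bags than in negative ones. They concluded that a larger imbalance brings more tolerance to dependence.

This argument holds the frequency ratio fixed while $B$ grows. However, both quantities are determined by the concept, and the surroundings of a rarer concept may be more distinctive. We therefore bound the dependence in the *unlabeled* bags, allow every concept, and ask how rare the positive bags must be.

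For latent Gaussian bags of size $M$, the largest tolerable correlation is asymptotically

$$\rho^*=\frac{\ln B}{\ln B+\ln M}.$$

Thus imbalance helps, but only on a logarithmic scale, and in competition with the bag size. Writing $B=M^{b+o(1)}$, our contributions are the following.

(a) If $b<\rho/(1-\rho)$, we construct polynomially many almost disjoint concepts with almost identical bag labels. No algorithm can then produce a useful precision-recall curve (Theorem 4.2).

(b) If $b>\rho/(1-\rho)$, SI succeeds for every concept, covariance and dimension (Theorem 3.2). Hence no MIL method has a better threshold than SI.

(c) We identify the decision threshold at which SI begins to work (Theorems 3.2 and 4.1). For $b<\rho/(1-\rho)$, its worst-case precision at any fixed decision threshold in $(0,1)$ is $M^{b(1-\rho)/\rho-1+o(1)}$.

(d) If the assumption is imposed only on pairs of objects, the threshold is $b=2\rho/(1-\rho)$ (Theorem 4.4). So (b) cannot be proved from pair statistics.

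Section 2 reviews earlier work. Section 3 presents the model and the guarantees, Section 4 gives the matching examples, and Section 5 lists open questions.

## 2 Literature

Blum and Kalai [2] reduced MIL with independent objects to learning with label noise. Sabato and Tishby [3] allowed arbitrary dependence and gave guarantees at the level of bags.

The closest works are [1] and that of Doran and Ray [4]. Both justify SI at the object level when each negative object occurs often enough in negative bags. That hypothesis involves the unknown concept, and amounts to assuming that the SI score of negatives is bounded away from $1$. Here we determine when imbalance forces this for almost all the relevant objects. To our knowledge, no threshold relating imbalance, bag size and dependence was known. Expansion properties of unlabeled data have been used for a related purpose in self-training [5].

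Our main tool, Lemma 3.3, is a variant of known Gaussian comparison inequalities. For half-lines it is Slepian's inequality [6]. For two vectors it is due to Borell [7], with general cross-covariances treated in [8]. Isaksson and Mossel [9] and Neeman [10] treat many vectors whose cross-covariances are multiples of the identity. We need arbitrary cross-covariances of bounded norm, so we include a proof. The semigroup argument we use is that of [10, 11]; see also [12]. The behavior of equicorrelated Gaussian maxima, which underlies our examples, is classical [13].

## 3 SI Analysis

### 3.1 Definitions

A bag is a random tuple $(x_1,\dots,x_M)$ with a label $y\in\{0,1\}$. We write $\pi=\Pr(y=1)=1/(B+1)$. For a measurable set $A$ of objects, let

$$N_A=\#\{i:x_i\in A\},\qquad \nu(A)=\mathbb E N_A .$$

Up to normalization, $\nu$ is the distribution of the unpacked data.

A *concept* is a set $S$ of objects, and it defines the label $y_S=\mathbf 1[N_S\ge1]$. The labels are *$\eta$-accurate* for $S$ if $\Pr(y\ne y_S)\le\eta\pi$, and *exact* if $\eta=0$. Errors are thus measured relative to the number of positive bags. Unlike [1], we do not fix the number of positives in a positive bag.

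A set $H$ of objects declared positive has

$$\operatorname{prec}(H)=\frac{\nu(H\cap S)}{\nu(H)},\qquad \operatorname{rec}(H)=\frac{\nu(H\cap S)}{\nu(S)}.$$

As in [1], we study SI in the large-sample limit with an unrestricted class of classifiers. Define $f'$ by

$$\mathbb E[yN_A]=\int_A f'\,d\nu\quad\text{for all }A. \tag{1}$$

The SI loss of a classifier $g$ is $-\int[f'\ln g+(1-f')\ln(1-g)]\,d\nu$, so $f'$ is its minimizer. For exact labels, $f'=1$ almost everywhere on $S$, and $f'$ is the function in [1, Theorem 3.3]. We set $H_\theta=\{f'\ge\theta\}$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Throughout, $\rho\in(0,1)$ is fixed. Limits are taken along sequences of problems with $M,B\to\infty$, in which the distribution and the concept may vary.

### 3.2 Feature Dependence in Bags

**Assumption 3.1 ($\rho$-dependence).** *We have $x_i=\psi_i(X_i)$, where the $\psi_i$ are measurable maps and the $X_i$ are standard Gaussian vectors that are jointly Gaussian, with $\|\mathbb E X_iX_j^{\top}\|_{\rm op}\le\rho$ for $i\ne j$.*

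The dimensions are arbitrary and the bag need not be exchangeable. The maps $\psi_i$ may be, for instance, deep networks. The basic example is

$$Z_i=\sqrt\rho\,z+\sqrt{1-\rho}\,e_i, \tag{2}$$

with $z,e_1,\dots,e_M$ independent standard normals. Here $z$ plays the role of a scene shared by all patches. We will use the representation $z=\sqrt\rho\,Z_1+\sqrt{1-\rho}\,\xi$, where $\xi$ is standard normal and independent of $Z_1,e_2,\dots,e_M$.

Define

$$\Lambda=\frac{\sqrt{2\rho\ln(MB)}-\sqrt{2\ln B}}{\sqrt{1-\rho}},\qquad \theta_c=\Phi(\Lambda).$$

If $B=M^{b+o(1)}$, then $\theta_c\to0$ for $b>\rho/(1-\rho)$, and $\theta_c\to1$ for $b<\rho/(1-\rho)$.

### 3.3 Results

**Theorem 3.2.** *Suppose the bags are $\rho$-dependent and $\theta_c\to\theta^*$.*

*(a) If the labels are exact and $\theta\in(\theta^*,1]$ is fixed, then $\operatorname{rec}(H_\theta)=1$ and $\operatorname{prec}(H_\theta)\ge1-\theta^*/\theta-o(1)$.*

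*(b) If $\theta^*=0$ and the labels are $\eta$-accurate with $\eta\le1/2$, then*

$$\nu(H_{1/2}\,\triangle\,S)\le(2\eta+o(1))\,\pi\le(4\eta+o(1))\,\nu(S).$$

Thus $\theta_c$ takes the place of the value $1/(B+1)$ obtained in [1] under mixing. The reason is that a sufficiently rare set of objects seldom occurs twice in a bag. We apply this to the set flagged by SI. A false positive earns its high score by sharing bags with true positives, so there can be few false positives.

The proof uses two lemmas. The first reduces arbitrary sets and covariances to half-lines in the model (2).

**Lemma 3.3.** *Let the $X_i$ be as in Assumption 3.1, let the $C_i$ be Borel sets, and put $p_i=\Pr(X_i\in C_i)$. Then*

$$\Pr(X_i\in C_i\ \forall i)\le J(p):=\Pr\big(Z_i\le\Phi^{-1}(p_i)\ \forall i\big).$$

*Proof.* Let $\Psi(a)=\Pr(Z_i\le a_i\ \forall i)$. Subscripts on $\Psi$ and $J$ denote partial derivatives. Since the variables $Z_j-\rho Z_i$ are jointly independent of $Z_i$,

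$$\Psi_i(a)=\varphi(a_i)\Pr(Z_j-\rho Z_i\le a_j-\rho a_i\ \ \forall j\ne i).$$

Hence $\Psi_{ij}\ge0$ for $j\ne i$, and $\Psi_{ii}+a_i\Psi_i=-\rho\sum_{j\ne i}\Psi_{ij}$. With $a_i=\Phi^{-1}(p_i)$, the chain rule gives

$$J_{ij}=\frac{\Psi_{ij}}{\varphi(a_i)\varphi(a_j)}\quad(i\neq j),\qquad J_{ii}=-\frac{\rho\sum_{j\ne i}\Psi_{ij}}{\varphi(a_i)^2}.$$

Write $X_i=Q_iG$, where $G$ is a standard Gaussian vector. Then $Q_iQ_i^\top=I$ and $\|Q_iQ_j^\top\|_{\rm op}\le\rho$. Fix a small $\varepsilon>0$ and put $f_i(g)=\varepsilon+(1-2\varepsilon)\mathbf 1[Q_ig\in C_i]$. Let $F_i=P_tf_i$, where $P_t$ is the Ornstein–Uhlenbeck semigroup.

For $t>0$, the function $F_i$ is smooth, has bounded derivatives, and takes values in $[\varepsilon,1-\varepsilon]$. It depends on $g$ only through $Q_ig$. Therefore $v_i=\nabla F_i/\varphi(\Phi^{-1}(F_i))$ lies in the range of $Q_i^\top$, and $\langle v_i,v_j\rangle\le\rho|v_i||v_j|$ for $i\ne j$. Gaussian integration by parts yields

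$$\frac{d}{dt}\mathbb EJ(F)=-\mathbb E\sum_{i,j}J_{ij}(F)\langle\nabla F_i,\nabla F_j\rangle=\mathbb E\sum_{i<j}\Psi_{ij}\big(\rho|v_i|^2+\rho|v_j|^2-2\langle v_i,v_j\rangle\big)\ge0 .$$

The function $J$ is Lipschitz on $[0,1]^M$. Letting $t\to0$ and $t\to\infty$ therefore gives $\mathbb EJ(f)\le J(\mathbb Ef)$. Finally, let $\varepsilon\to0$ and note that $J(p)=\prod_ip_i$ on $\{0,1\}^M$. ∎

**Lemma 3.4.** *Fix $0<c_1\le c_2$. Let the $X_i$ be as in Assumption 3.1, with any $M\ge1$, and let $N=\sum_i\mathbf 1[X_i\in A_i]$ for Borel sets $A_i$. If $w=\mathbb EN\in[c_1\pi,c_2\pi]$, then*

$$\mathbb E(N-1)_+\le(\theta_c+o(1))\,w$$

*as $B\to\infty$, uniformly in $M$, the covariance and the sets.*

*Proof.* We have $\mathbb E(N-1)_+=w-1+\Pr(N=0)$. By Lemma 3.3, applied to the complements of the $A_i$, it suffices to treat $N=\sum_i\mathbf 1[Z_i>\bar\Phi^{-1}(\delta_i)]$, where $\delta_i=\Pr(X_i\in A_i)$. For every real $v$,

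$$(N-1)_+\le N\,\mathbf 1[z>v]+N(N-1)\,\mathbf 1[z\le v].$$

The first term has expectation $\sum_ih(\delta_i)$, where

$$h(\delta)=\int_0^\delta\Pr\big(z>v\mid Z_1=\bar\Phi^{-1}(p)\big)\,dp .$$

The integrand is decreasing, so $h$ is concave. The sum is thus at most $Mh(w/M)=w\Pr(z>v\mid Z_1>s)$, where $\bar\Phi(s)=w/M$.

For the second term, let $\Gamma(z)=\mathbb E[N\mid z]$, which is increasing in $z$. Conditional independence gives $\mathbb E[N(N-1)\mid z]\le\Gamma(z)^2$, so this term has expectation at most $w\Gamma(v)$. By Bayes' rule, the density of $Z_i$ given $z=v$ is at most $e^{v^2/2}/\sqrt{1-\rho}$ times its unconditional density. Consequently,

$$\frac{\mathbb E(N-1)_+}{w}\le\Pr(z>v\mid Z_1>s)+\frac{w\,e^{v^2/2}}{\sqrt{1-\rho}} .$$

Take $v=\sqrt{2\ln B-2\ln\ln B}=\sqrt{2\ln B}+o(1)$. The last term is then $O(1/\ln B)$. The Gaussian tail estimate gives $s=\sqrt{2\ln(MB)}+o(1)$ and $\mathbb E[Z_1-s\mid Z_1>s]\le1/s$. Since $z=\sqrt\rho Z_1+\sqrt{1-\rho}\,\xi$, the first term is $\Phi\big((\sqrt\rho s-v)/\sqrt{1-\rho}\big)+o(1)=\theta_c+o(1)$. ∎

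We also need a consequence for larger sets. Fix $C>0$ and let $y'$ be any $\{0,1\}$-valued random variable. Then

$$\nu(A)\ge C\pi\quad\Longrightarrow\quad \mathbb E[y'N_A]\le\Big(\frac{\mathbb Ey'}{C\pi}+\theta_c+o(1)\Big)\nu(A). \tag{3}$$

To see this, keep each position independently with probability $q=C\pi/\nu(A)$, and let $N$ count the kept objects in $A$. Each coin can be generated by an extra independent coordinate of $X_i$, so Lemma 3.4 applies with $w=C\pi$. Hence

$$q\,\mathbb E[y'N_A]=\mathbb E[y'N]\le\mathbb Ey'+\mathbb E(N-1)_+\le\mathbb Ey'+(\theta_c+o(1))C\pi,$$

which is (3).

*Proof of Theorem 3.2.* (a) Let $H=H_\theta$. Up to a null set $S\subseteq H$, so the recall is $1$ and $\nu(H)\ge\pi$. By (1), $\mathbb E[yN_H]\ge\theta\nu(H)$. Choose $C$ with $1/C+\theta^*<\theta$. Then (3) forces $\nu(H)<C\pi$ eventually, so Lemma 3.4 applies to $N_H$.

A positive bag contains an object of $S$, so $yN_{H\setminus S}\le(N_H-1)_+$ almost surely. Therefore

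$$\theta\,\nu(H\setminus S)\le\mathbb E[yN_{H\setminus S}]\le(\theta^*+o(1))\,\nu(H).$$

(b) Let $H=H_{1/2}$ and $A=H\cup S$. We have $\pi/2\le\mathbb Ey_S\le3\pi/2$, and so $\nu(S)\ge\pi/2$. Apply (3) with $C=3$, first to $H$ with $y'=y$, and then to $S$ with $y'=y_S$. Since $\mathbb E[yN_H]\ge\nu(H)/2$ and $\mathbb E[y_SN_S]=\nu(S)$, eventually $\nu(H),\nu(S)<3\pi$. Lemma 3.4 now gives $\mathbb E(N_A-1)_+=o(\pi)$.

Checking the cases $y=y_S=1$, $y=y_S=0$ and $y\ne y_S$ shows that

$$yN_{H\setminus S}+(1-y)N_{S\setminus H}\le(N_A-1)_++\mathbf 1[y\ne y_S].$$

By (1), the left side has expectation at least $\nu(H\triangle S)/2$. The right side has expectation at most $\eta\pi+o(\pi)$. ∎

The next result applies below the threshold. It also allows some objects, such as overlapping patches, to be strongly dependent.

**Theorem 3.5.** *Fix $\varepsilon>0$ and $\theta\in(0,1]$. Suppose the positions can be split into $\chi$ groups, each of which is $\rho$-dependent and has size at most $B^{(1-\rho)/\rho-\varepsilon}$. Dependence between groups is arbitrary. For exact labels and large $B$,*

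$$\operatorname{prec}(H_\theta)\ge\frac{\theta^2\,l}{8\chi},$$

*where $l=\nu(S)/\pi\ge1$ is the mean number of positives in a positive bag.*

*Proof.* For groups of this size, $\theta_c\to0$ uniformly. Let $N_g$ count the objects of $H_\theta$ in group $g$. If $\mathbb EN_g\ge4\pi/\theta$, then (3) gives $\mathbb E[yN_g]\le\frac\theta2\mathbb EN_g$ for large $B$. Otherwise $\mathbb E[yN_g]\le4\pi/\theta$. Summing over the groups and using (1),

$$\theta\,\nu(H_\theta)\le\tfrac\theta2\,\nu(H_\theta)+4\chi\pi/\theta .$$

Thus $\nu(H_\theta)\le8\chi\pi/\theta^2$, while $\nu(H_\theta\cap S)=l\pi$. ∎

In particular, take a $\rho$-dependent bag with $B=M^{b+o(1)}$ and $0<b<\rho/(1-\rho)$. Splitting it into groups of the largest allowed size and letting $\varepsilon\to0$ gives

$$\operatorname{prec}(H_\theta)\ge M^{b(1-\rho)/\rho-1-o(1)}. \tag{4}$$

## 4 Examples

### 4.1 The Decision Threshold

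We first show that the value $\theta_c$ cannot be lowered.

**Theorem 4.1.** *Let $M,B\to\infty$ with $\theta_c\to\theta^*$, and fix $0<\theta<\theta^*$. There are $\rho$-dependent bags of size $M$, with exact labels and imbalance exactly $B$, for which $\operatorname{prec}(H_\theta)\to0$.*

*Proof.* Take $x_i=Z_i$ and $S=(s,\infty)$, with $s$ chosen so that $\Pr(\max_iZ_i>s)=\pi$. Put $m=\sqrt{2\ln M}$, $v=\sqrt{2\ln B}$ and $r=\sqrt{m^2+v^2}$. From $\bar\Phi(s)\le\pi\le M\bar\Phi(s)$ we get $s\to\infty$ and $s\le r+o(1)$.

By exchangeability, $f'(x)=\Pr(y=1\mid Z_1=x)$. Given $Z_1=x$,

$$\max_{j\ge2}Z_j=\rho x+\sqrt{\rho(1-\rho)}\,\xi+\sqrt{1-\rho}\,\max_{j\ge2}e_j ,$$

and $\max_{j\ge2}e_j-m\to0$ in probability. So for fixed $\delta>0$, uniformly over $x>s-\delta$,

$$f'(x)\ge\Phi\Big(\Lambda'-\delta\sqrt{\tfrac{\rho}{1-\rho}}\Big)-o(1),\qquad \Lambda'=\frac{m-\sqrt{1-\rho}\,r}{\sqrt\rho}.$$

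The identity $m^2-(1-\rho)r^2=\rho r^2-v^2$ gives $\Lambda'=R\Lambda$, where

$$R=\frac{\sqrt{1-\rho}\,(\sqrt\rho+v/r)}{\sqrt\rho\,(\sqrt{1-\rho}+m/r)}\ge\frac{\sqrt{1-\rho}}2 .$$

If $\theta^*=1$, then $\Lambda'\to\infty$. Otherwise $\Lambda$ is bounded, so $v/r\to\sqrt\rho$ and $R\to1$. In both cases $\Phi(\Lambda')\to\theta^*$.

For small $\delta$, the set $H_\theta$ therefore eventually contains $(s-\delta,\infty)$. Its precision is at most $\bar\Phi(s)/\bar\Phi(s-\delta)\to0$. ∎

### 4.2 A Lower Bound for All Algorithms

The previous example could be repaired by raising the decision threshold. The next one defeats every threshold and every objective.

**Theorem 4.2.** *Fix $0<b<\rho/(1-\rho)$. There is $c>0$ with the following property. For all large $M$, there is a distribution of labeled $\rho$-dependent bags with objects in $\mathbb R^2$ and $B=M^{b+o(1)}$, together with concepts $S_0,S_1,\dots,S_K$, $K\le M$, such that:*

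*(a) The labels are exact for $S_0$. For this concept and each fixed $\theta\in(0,1)$,*

$$\operatorname{prec}(H_\theta)=M^{b(1-\rho)/\rho-1+o(1)}.$$

*(b) The same labels are $M^{-c}$-accurate for each of $S_1,\dots,S_K$.*

*(c) Let $g$ be any real-valued score on objects. For all but an $M^{-c}$ fraction of $k\in\{1,\dots,K\}$, no superlevel set of $g$ has both precision and recall at least $M^{-c}$ for $S_k$.*

Part (a) shows that (4) is tight. For the other parts, let the true concept be $S_k$ with $k$ uniformly random. The data distribution does not depend on $k$. So with probability at least $1-M^{-c}$, the entire precision-recall curve of any learner avoids $[M^{-c},1]^2$. This holds for randomized learners that see whole bags and know the data distribution exactly. For $b>\rho/(1-\rho)$, Theorem 3.2(b) shows that SI has precision and recall tending to $1$ under the same label errors.

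*Proof.* Let $m=\sqrt{2\ln M}$. For fixed $\lambda>0$ we have $\bar\Phi(\lambda m)=M^{-\lambda^2+o(1)}$ and $\bar\Phi(\lambda m)\le M^{-\lambda^2}$. Take $x_i=(Z_i,u_i)$, where the $u_i$ are uniform on $[0,1]$ and independent of everything else. This bag is $\rho$-dependent. Set

$$\beta=\frac{b(1-\rho)}\rho<1,\qquad a=\sqrt{b/\rho},\qquad S_0=\{(t,u):t>am,\ u\le M^{\beta-1}\},$$

and let $y=y_{S_0}$. Since $a^2=b+\beta$, we have $\nu(S_0)=M^{-b+o(1)}$.

*The imbalance.* Fix $\varepsilon>0$. Note that $(a-\sqrt{\rho b})/\sqrt{1-\rho}=\sqrt\beta$. Hence there is a fixed $\lambda\in(0,\sqrt\beta)$ such that, given any $z\ge(1+\varepsilon)\sqrt b\,m$, each object lies in $S_0$ with probability at least $M^{\beta-1}\bar\Phi(\lambda m)$. The objects are independent given $z$. So for some $c_\varepsilon>0$ and all large $M$,

$$\Pr(x_2,\dots,x_M\notin S_0\mid z)\le\exp(-M^{c_\varepsilon})\qquad\text{if }z\ge(1+\varepsilon)\sqrt b\,m. \tag{5}$$

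Thus $M^{-(1+\varepsilon)^2b-o(1)}\le\pi\le\nu(S_0)$. As $\varepsilon$ is arbitrary, $\pi=M^{-b+o(1)}$.

*Part (a).* Given $x_1=(t,u)$ with $t\ge(1+2\varepsilon)am$, we have $z\ge(1+2\varepsilon)\sqrt b\,m+\sqrt{1-\rho}\,\xi$. By (5), $f'\to1$ uniformly on these objects. Therefore $\nu(H_\theta)\ge M^{1-(1+2\varepsilon)^2a^2-o(1)}$. Letting $\varepsilon\to0$, the precision is at most $M^{-b-1+a^2+o(1)}=M^{\beta-1+o(1)}$. The reverse inequality is (4).

*Part (b).* We look for a set that is much larger than $S_0$ but almost never appears without it. Let $\sigma_0=\sqrt{\rho b}+\sqrt{1-\rho}$. Cauchy–Schwarz gives $\sigma_0^2<1+b$, with strict inequality because $b\ne\rho/(1-\rho)$. Fix $\varepsilon>0$ so small that $\sigma=(1+\varepsilon)\sigma_0$ satisfies $\gamma:=1+b-\sigma^2>0$. Define

$$T=\{(t,u):t>\sigma m,\ u>1/2\}.$$

For large $M$, this set is disjoint from $S_0$, and $\nu(T)=M^{\gamma+o(1)}\nu(S_0)$.

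By hypothesis, $D=\sqrt{\rho/(1-\rho)}-\sqrt b$ is positive. On the event that $Z_i>\sigma m$ and $z<(1+\varepsilon)\sqrt b\,m$, we therefore have

$$\sqrt b\,z+e_i=\frac{Z_i}{\sqrt{1-\rho}}-Dz>(1+\varepsilon)m\Big(\frac{\sigma_0}{\sqrt{1-\rho}}-D\sqrt b\Big)=(1+\varepsilon)(1+b)\,m .$$

The left side is a centered Gaussian of variance $1+b$. So the event has probability at most $M^{-(1+\varepsilon)^2(1+b)}$. A union bound over $i$, together with (5), gives for large $M$

$$\Pr(N_T\ge1,\ y=0)\le M^{1-(1+\varepsilon)^2(1+b)}+\exp(-M^{c_\varepsilon})\le M^{-\varepsilon}\pi. \tag{6}$$

Put $c=\min(\varepsilon,\gamma/5,1/4)$, $\zeta=M^{-c}$ and $K=\lceil4\zeta^{-3}\rceil$. Cut $T$ along the $u$ coordinate into sets $T_1,\dots,T_K$ of equal mass $\tau=\nu(T)/K$, and let $S_k=S_0\cup T_k$. The labels $y$ and $y_{S_k}$ can differ only on the event in (6). This proves (b).

*Part (c).* We have $\tau/\nu(S_0)=M^{\gamma-3c+o(1)}$, so $\nu(S_0)\le\zeta\tau/2$ for large $M$. If a set $H$ has precision and recall at least $\zeta$ for $S_k$, it follows that

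$$\nu(H)\le2\tau/\zeta,\qquad \nu(H\cap T_k)\ge\zeta\tau-\nu(S_0)\ge\zeta\tau/2 .$$

Suppose $g$ has such a superlevel set for $j$ values of $k$. These sets are nested, so the largest meets each of the $j$ disjoint sets $T_k$ in mass at least $\zeta\tau/2$. Hence $j\zeta\tau/2\le2\tau/\zeta$, and $j\le4/\zeta^2\le\zeta K$. ∎

Some limitation on the labels or the sample is needed here. With exact labels and a nondegenerate covariance, $f'<1$ almost everywhere outside $S$, so unlimited data identifies $S$. In that setting the threshold appears as a jump in sample size.

**Corollary 4.3.** *Suppose the bags are $\rho$-dependent with $B=M^{b+o(1)}$, the labels are exact, and $S$ belongs to a known list of at most $M$ concepts. The learner receives $n$ independent bags, of which $P=n\pi$ are positive in expectation.*

*(a) Let $b>\rho/(1-\rho)$, $0<\eta\le1/2$ and $P\ge2\eta^{-1}\ln M$. With probability at least $1-1/M$, every listed concept $\hat S$ that is consistent with the sample has $\nu(\hat S\triangle S)\le(2\eta+o(1))\nu(S)$.*

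*(b) Let $0<b<\rho/(1-\rho)$ and $P\le M^{c/2}$. For a uniformly random concept among $S_1,\dots,S_K$ of Theorem 4.2, any learner reaches precision and recall at least $M^{-c}$ with probability at most $2M^{-c/2}$.*

*Proof.* (a) A concept for which the labels are not $\eta$-accurate is consistent with probability at most $e^{-\eta P}\le M^{-2}$. Take a union bound, and apply Theorem 3.2(b) to both $\hat S$ and $S$.

(b) By Theorem 4.2(b), replacing the labels $y_{S_k}$ by $y_{S_0}$ changes the sample with probability at most $PM^{-c}$. After the replacement, the sample is independent of $k$, and Theorem 4.2(c) applies. ∎

### 4.3 Pairwise Dependence

Call a bag *pairwise $\rho$-dependent* if each pair $(x_i,x_j)$, viewed as a bag of size two, satisfies Assumption 3.1. This weaker condition doubles the exponent. Below the new threshold, it admits the extreme case described in [1], in which cars and trees always appear together.

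**Theorem 4.4.** *(a) For pairwise $\rho$-dependent bags with $B=M^{b+o(1)}$ and $b>2\rho/(1-\rho)$, both conclusions of Theorem 3.2 hold with $\theta^*=0$.*

*(b) For $0<b<2\rho/(1-\rho)$, there are pairwise $\rho$-dependent bags with $B=M^{b+o(1)}$ whose labels are exact for two disjoint concepts of equal mass.*

*Proof.* (a) Let $N$, $\delta_i$ and $w=\Theta(\pi)$ be as in Lemma 3.4, with the events now defined through the objects and independent coins. We use Gaussian hypercontractivity [14] in the form $\mathbb E[f(Z_1)g(Z_2)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Together with Lemma 3.3 for two vectors, it shows that events $i$ and $j$ both occur with probability at most $(\delta_i\delta_j)^{1/(1+\rho)}$. By concavity,

$$\mathbb E(N-1)_+\le\Big(\sum_i\delta_i^{1/(1+\rho)}\Big)^2\le w\,\big(M^{2\rho}w^{1-\rho}\big)^{1/(1+\rho)}=o(w).$$

This replaces Lemma 3.4, which was the only use of joint Gaussianity in (3) and in Theorem 3.2.

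(b) Choose $s$ so that $\delta=\bar\Phi(s)=M^{-b(1+\rho)/(2\rho)}$, and let $\delta_2=\Pr(Z_1>s,Z_2>s)$. Then $\delta_2=\delta^{2/(1+\rho)+o(1)}$. The upper bound is hypercontractivity, and the lower bound follows by integrating the density over $[s,s+1]^2$. Hence

$$\kappa:=1+(M-1)\delta_2/\delta=M^{1-b(1-\rho)/(2\rho)+o(1)}\to\infty,\qquad \kappa\le M .$$

Let $L$ take values in $\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ and have mean $\kappa$. Define $N$ by $\Pr(N=k)=M\delta\Pr(L=k)/k$ for $k\ge1$, and put the remaining mass at $0$. This is possible for large $M$, since $\Pr(N\ge1)=(1+o(1))M\delta/\kappa=M^{-b+o(1)}$. By construction,

$$\mathbb EN=M\delta,\qquad \mathbb E[N(N-1)]=M(M-1)\delta_2 .$$

Mark a uniformly random set of $N$ positions. Any two marks then have the law of $(\mathbf 1[Z_1>s],\mathbf 1[Z_2>s])$.

For large $M$, a nonzero value $N=k$ satisfies $k\ge4$. Give the marked positions signs as follows. Choose the absolute value of their sum from $\{k\bmod2,\ k-2\}$ so that its second moment is $k$. This is possible because $(k-2)^2\ge k$. Then choose the signs uniformly, subject to that absolute value. The signs are pairwise independent and uniform, and they are never all equal.

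Let $x_i$ be "car" or "tree" at a marked position, according to its sign, and "background" elsewhere. Each pair has the law obtained from the marks $\mathbf 1[Z_i>s]$ and independent signs, so it is $\rho$-dependent. Cars and trees have equal mass, and a bag contains a car exactly when it contains a tree. ∎

## 5 Conclusions and Future Work

For latent Gaussian bags, imbalance compensates for correlation up to $\ln B/\ln(MB)$. SI attains this limit, and no algorithm goes beyond it once the labels may be slightly inaccurate. The COCO parameters of [1] give a sense of scale. With $M=144$, the formula gives about $0.41$ for $B=30$ and $0.53$ for $B=300$. These figures are only indicative, since our results are asymptotic and overlapping patches call for Theorem 3.5.

We leave three questions open. First, when $0<\theta^*<\theta$ we know that the precision of SI stays bounded away from zero, but not whether it tends to $1$. Second, Theorem 3.2 rules out exactly co-occurring disjoint concepts above the threshold, and we do not know how close to it they can exist for degenerate Gaussian covariances. Third, one may impose Assumption 3.1 on every $k$ objects of a bag. The critical exponent then lies between $\rho/(1-\rho)$ and $2\rho/(1-\rho)$, and its value for fixed $k\ge3$ is unknown.
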